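# False Positives in Joint Sparse Bayesian Learning: An Exact Asymptotic Count for Distinct Random Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized sparse Bayesian learning, $L$ nodes each take $m$ noisy measurements of an $n$-dimensional vector, and the vectors share a support of size $k$. The nodes fit a common variance vector by maximum likelihood. Khanna and Murthy regard the local maxima as harmless because they are $m$-sparse, a property known for one measurement vector. We determine their actual sparsity.

Assume independent sensing matrices with normalized Gaussian columns, and Gaussian nonzero coefficients with a fixed common variance at least the noise variance $\sigma^2$. Let $m\ge2$, $k\le m/2$, $n/m\to\infty$, and let $L$ exceed a fixed power of $\ln n$. If the algorithm uses the true $\sigma^2$, then with high probability every stationary point has $(2+o(1))\,m_*\ln(n/m)$ nonzero entries outside the support. Here $m_*=m-1+O(k)$ lies between $m/4$ and $2m$. Adding nodes does not reduce this count. The mean squared error of the unpruned estimate exceeds that of the support-aware estimator by at least $(4-o(1))\sigma^2m/L$. Both results follow from one formula, which under further conditions also covers a mismatched noise variance.

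## I. Introduction

We study a network in which node $j$ observes $\mathbf y_j=\Phi_j\mathbf x_j+\mathbf w_j$, and the vectors $\mathbf x_j$ have a common sparse support. Sparse Bayesian learning (SBL) assigns a variance $\gamma_i$ to coordinate $i$ of every vector and estimates $\gamma$ from the data. The CB-DSBL algorithm of Khanna and Murthy [1] does this by decentralized expectation maximization (EM). To model a network, they extend the M-SBL likelihood of [2] so that every node has its own sensing matrix.

The likelihood is not concave. In [1, Sec. IV-G], this difficulty is set aside by quoting a theorem of Wipf and Rao [3] that local maxima are at most $m$-sparse. That theorem concerns $L=1$. The simulations in [1, Sec. V-A] also show the mean squared error (MSE) meeting that of a support-aware estimator. One might hope to prove both properties for networks, and to obtain sparser solutions as more nodes collaborate.

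We show how far these hopes can be met, for the matrix ensemble simulated in [1]. Additional nodes shrink the spurious variances, but their number stays at about $2m_*\ln(n/m)$. This holds for all stationary points, so no initialization or better optimizer can avoid it.

### A. Related Work

Zhang and Rao [4] extend the argument of [3] to bound the support by $Lm$, and remark that this bound is loose. Support recovery guarantees for global maximizers of constrained versions of the likelihood, with a common matrix, appear in [5], [6]. SBL with an orthogonal matrix is analyzed in [7]. See also the recent large-system analysis of SBL in [8].

Two works are closest to ours. Chen, Sohrabi, Liu and Yu [9] fix $n,m,k$ and a common matrix, and let $L\to\infty$. They describe the error of the global maximizer by a random nonnegative quadratic program. Slawski and Hein [10] show that nonnegativity can act as an $\ell_1$ penalty, and their Proposition 2 gives the distribution of the active set size of nonnegative least squares for an equicorrelated design. The thresholding mechanism behind our formula is theirs.

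The quadratic approximation in [9] is justified only in fixed dimension. We need it when $n$ may be far larger than the total number $Lm$ of measurements, at every stationary point, and accurately enough to decide which variances are exactly zero.

**Table I. Results on the support of SBL solutions**

| Work | Regime | Solutions covered | Conclusion |
|---|---|---|---|
| [3] | $L=1$ | local maxima | at most $m$ nonzeros |
| [4] | any $L$ | local maxima | at most $Lm$ nonzeros |
| [9] | fixed dimensions, $L\to\infty$ | global maximum | limiting quadratic program |
| This work | independent random matrices, $L\ge\operatorname{polylog}n$ | all stationary points | count up to a factor $1+o(1)$ |

### B. Contributions

Under the model of Section II and the conditions of Section IV, we prove the following.

1. We give the asymptotic number of false positives at every stationary point. With the true noise variance, the result holds even for $m=2$.
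2. We quantify the effect of the assumed noise variance. When $m$ exceeds a power of $\ln n$, $k=o(m)$ and $n\gg m\sqrt L$, understating it by a fixed fraction raises the count to order $m\sqrt{L\ln(n/(m\sqrt L))}$.
3. We give a lower bound on the excess MSE of the unpruned estimate.

Section II gives the model, Section III recalls the cost function, and Section IV states the results. Section V concludes. Proofs are in the Appendix.

*Notation:* $\langle f_j\rangle=L^{-1}\sum_jf_j$ is the average over nodes. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The indicator vector of $\mathcal T$ is $\mathbf 1_{\mathcal T}$. For standard normal $Z$, put $Q(x)=\mathbb P(Z>x)$ and $P_d(x)=\mathbb E(Z-x)_+^d$. We read $(z)_+^0$ as the indicator of $z>0$, so $P_0=Q$. Limits are taken as $n\to\infty$, and other parameters may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

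## II. Distributed JSM-2 System Model

Let $2\le m\le n$. Fix a support $\mathcal S$ of size $k\le n/2$, and put $N=n-k$. Node $j$ observes
$$\mathbf y_j=\Phi_j\mathbf x_j+\mathbf w_j,\qquad 1\le j\le L .$$
The columns $\phi_{ji}$ of $\Phi_j$ are uniform on the unit sphere of $\mathbb R^m$. The coefficient $\mathbf x_j(i)$ is $\mathcal N(0,\lambda\sigma^2)$ for $i\in\mathcal S$ and zero otherwise, where $\lambda\ge1$. The noise is $\mathcal N(0,\sigma^2I)$. All these variables are independent. We rescale so that $\sigma^2=1$.

## III. The M-SBL Cost and Its Stationary Points

Suppose the algorithm assumes a noise variance $\theta>0$. The choice $\theta=1$ is the setting of [1]. Maximizing the likelihood means minimizing, over $\gamma\in\mathbb R_+^n$,
$$\ell=\big\langle\ln\det C_j+\mathbf y_j^TC_j^{-1}\mathbf y_j\big\rangle,\qquad C_j=\theta I+\Phi_j\operatorname{diag}(\gamma)\Phi_j^T .$$
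Its derivatives are $\partial_i\ell=\langle\phi_{ji}^TC_j^{-1}\phi_{ji}-(\phi_{ji}^TC_j^{-1}\mathbf y_j)^2\rangle$. The signal estimate is $\hat{\mathbf x}_j=\operatorname{diag}(\gamma)\Phi_j^TC_j^{-1}\mathbf y_j$.

We call $\gamma$ *stationary* if
$$\partial_i\ell\ge0\quad\text{and}\quad\gamma_i\,\partial_i\ell=0,\qquad 1\le i\le n. \tag{1}$$
Every local maximum of the likelihood is stationary. The EM update that CB-DSBL distributes is $\gamma_i\leftarrow\gamma_i-\gamma_i^2\partial_i\ell$. If it converges from a positive seed, its limit is stationary, because a coordinate with a negative limiting derivative eventually increases and cannot tend to zero.

The number of false positives is
$$\mathrm{FP}(\gamma)=|\{i\notin\mathcal S:\gamma_i>0\}| .$$
The argument of [3], [4] gives the following deterministic benchmark.

**Lemma 1.** *For arbitrary matrices and data, every strict local maximum and at least one global maximum have at most $Lm$ nonzero entries. This bound is attained. If all the matrices are equal, the bound $m(m+1)/2$ also holds.*

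*Proof:* See Appendix A.

## IV. The Number of False Positives

### A. The Effective Dimension and the Threshold

Let $G_j=(I+\lambda\Phi_{j,\mathcal S}\Phi_{j,\mathcal S}^T)^{-1}$, and let $\phi$ be an independent uniform unit vector. Dropping the node index, define
$$a=\mathbb E\|G^{1/2}(\phi\phi^T-I/m)G^{1/2}\|_F^2,\qquad b=\min_{c\in\mathbb R}\mathbb E\|G^{1/2}(I-c\,\Phi_{\mathcal S}\Phi_{\mathcal S}^T)G^{1/2}\|_F^2,$$
$$\alpha=\frac{\mathbb E\operatorname{tr}G}{m},\qquad m_*=\frac{am^2}{b},\qquad\nu=(1-\theta)\,m\sqrt{aL/2}.$$

The fourth moments of the sphere give
$$(m+2)\,am^2=\mathbb E\big[m(\operatorname{tr}G)^2+(m-2)\operatorname{tr}G^2\big].$$
We have $G\preceq I$, and $G$ is the identity on the orthogonal complement of the range of $\Phi_{\mathcal S}$. Hence $m-k\le b\le\mathbb E\operatorname{tr}G^2\le\alpha m$ and $(\operatorname{tr}G)^2\ge\max(1,m-k)\operatorname{tr}G^2$. It follows that $m_*\ge1/2$ always, and
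$$\max(m/4,\ m-1-k)\le m_*\le m-1+2k\qquad\text{if }k\le m/2. \tag{2}$$

Let $\tau$ be the unique real solution of
$$N\,P_1(\tau)=m_*\tau+\nu. \tag{3}$$

### B. Main Result

Put $K=\lambda(1+k/m)\ln(nL)$. Let $C_0$ be a sufficiently large absolute constant, and fix any $c_0\in(0,1)$. We assume:

- **(A1)** $L\ge K^{C_0}$, $\ \theta\ge1/K$, and $m\ge(1-\theta)^2K^{C_0/2}$.
- **(A2)** $\tau\ge c_0$ and $\nu\ge-(1-c_0)m_*\tau$.

If $\theta=1$ and $k\le m/2$, then $N\ge m_*/4$, so (A2) holds with $c_0=1/20$. If also $\lambda$ is fixed, (A1) holds for large $n$ whenever $L\ge(\ln n)^{C_0+1}$.

**Theorem 1.** *Under (A1) and (A2), w.h.p. every stationary point satisfies*
$$\mathrm{FP}(\gamma)=(1+o(1))\,N\,Q(\tau) \tag{4}$$
*and*
$$\Big\langle\sum_{i\notin\mathcal S}\hat{\mathbf x}_j(i)^2\Big\rangle\ge(1-o(1))\,\frac{2\alpha}{aL}\,N\,P_2(\tau). \tag{5}$$
*The $o(1)$ terms are uniform over the stationary points.*

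*Proof:* See Appendices B–F.

### C. Consequences for Sparsity and MSE

**Corollary 1.** *Let $\theta=1$, $k\le m/2$, $L\ge K^{C_0}$ and $n/m\to\infty$. Then w.h.p. every stationary point has*
$$\mathrm{FP}(\gamma)=(2+o(1))\,m_*\ln(n/m).$$
*For any measurable choice of stationary point, in the original units,*
$$\mathbb E\langle\|\hat{\mathbf x}_j-\mathbf x_j\|^2\rangle\ge\mathbb E\langle\|\mathbf x_j^{\rm or}-\mathbf x_j\|^2\rangle+(4-o(1))\frac{\sigma^2m}{L},$$
*where $\mathbf x_j^{\rm or}$ is the support-aware LMMSE estimate.*

**Corollary 2.** *Assume (A1), $m\to\infty$, $k=o(m)$ and $n/m\to\infty$. The following hold w.h.p. for every stationary point.*

1. *If $\theta=1+2\beta\sqrt{\ln(n/m)/L}$ for a fixed real $\beta<1$, then $\mathrm{FP}(\gamma)\sim2(1-\beta)\,m\ln(n/m)$.*
2. *If $\theta\in(0,1)$ is fixed and $n/(m\sqrt L)\to\infty$, then $\mathrm{FP}(\gamma)\sim(1-\theta)\,m\sqrt{L\ln(n/(m\sqrt L))}$.*

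*Proof:* See Appendix G.

### D. Discussion

*Distinct matrices matter.* For fixed $m$, Lemma 1 bounds the support by a constant when the nodes share a matrix. With independent matrices the support grows like $\ln n$, so no bound depending only on $m$ and $k$ exists.

*Some lower bound on $L$ is necessary.* By Lemma 1, the count in Corollary 1 cannot hold when $L\le(2-\epsilon)(m_*/m)\ln(n/m)$ for a fixed $\epsilon>0$.

*Numerical values.* For $\theta=1$, $m\to\infty$ and $k=o(m)$, equations (3) and (4) give the limits below. In this regime $m$-sparsity fails once $n/m$ exceeds about $3.7$. The logarithmic form is approached slowly, so (4) is the more informative expression at moderate ratios.

| $n/m$ | 3.7 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\tau$ | 0.61 | 0.90 | 1.72 | 2.44 |
| $\mathrm{FP}/m$ | 1.0 | 1.8 | 4.2 | 7.4 |

*Pruning.* The experiments in [1] threshold $\gamma$ before reporting a support, and our results do not contradict them. Indeed, Lemma 4 below implies that the threshold $\sigma^2/2$ misclassifies at most $K^{O(1)}(m+|\nu|)/L$ indices. Theorem 1 shows that such a step is still needed after exact convergence.

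## V. Conclusions

For independent random sensing matrices, Gaussian coefficients and at least polylogarithmically many nodes, we have determined the number of false positives at every stationary point of the joint SBL likelihood. With the true noise variance, $k\le m/2$ and $n\gg m$, it is asymptotic to $2m_*\ln(n/m)$, whatever the size of the network.

We have not optimized $C_0$, and for the MSE we prove only a lower bound. The range $L=O(\ln n)$, where the bound $Lm$ takes over, remains open.

## Appendix

### A. Proof of Lemma 1

Suppose $\gamma$ has more than $Lm$ nonzero entries. Then some $v\ne0$ supported on them satisfies $\Phi_j\operatorname{diag}(v)\Phi_j^TC_j^{-1}\mathbf y_j=0$ for all $j$. Along $\gamma+tv$ the vectors $C_j^{-1}\mathbf y_j$ are constant, so $\ell$ is concave in $t$. Thus $\gamma$ is not a strict local minimum of $\ell$. If it is a global minimum, $\ell$ is constant on the feasible part of this line, and we can move until an entry vanishes.

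For a common matrix, such a $v$ exists as soon as the support exceeds $m(m+1)/2$.

For sharpness, take $n=Lm$, let $\Phi_j$ be the $j$th block of $m$ rows of $I_n$, and put $\mathbf y_j=2\sqrt\theta\,\mathbf 1$. The only stationary point is $3\theta\,\mathbf 1$. ∎

### B. Conventions and Standard Tools

Write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le K^CB$ for large $n$, where $C$ is absolute and independent of $C_0$. Put
$$\varepsilon=L^{-1/4}+|1-\theta|/\sqrt m\le2K^{-C_0/4},\qquad s=m+\lceil|\nu|\rceil,\qquad\mu=NP_1(\tau).$$
Only finitely many quantities of the form $\tilde O(\varepsilon^c)$ with $c>0$ occur. We choose $C_0$ so that all of them tend to zero.

Vectors now have an extra coordinate $0$ for the noise variance, and $e_0,\dots,e_n$ is the standard basis. Define
$$\mathcal A_j(v)=v_0I+\sum_{i\ge1}v_i\phi_{ji}\phi_{ji}^T,\qquad D_j(v)=G_j^{1/2}\mathcal A_j(v)G_j^{1/2},\qquad F(u,v)=\mathbb E\operatorname{tr}D_j(u)D_j(v),$$
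$$\|v\|_\diamond=\sqrt m\,|v_0|+\Big(\sum_{i\ge1}v_i^2\Big)^{1/2}+\frac1{\sqrt m}\sum_{i\ge1}|v_i| .$$

For $i\notin\mathcal S$, let $\tilde e_i=e_i-e_0/m$. Since $\mathbb E\phi\phi^T=I/m$, these vectors are $F$-orthogonal to one another, to $e_0$, and to $e_l$ for $l\in\mathcal S$. Also $F(\tilde e_i,\tilde e_i)=a$. Let $\mathcal V$ be the set of sums $\sum_{i\in\mathcal T}\pm\tilde e_i$ with $\mathcal T\subseteq\mathcal S^c$ and $|\mathcal T|\le s$. Then $\ln|\mathcal V|\lesssim s$.

The vectors $g_j=G_j^{1/2}\mathbf y_j$ are independent, standard normal, and independent of the matrices. Put $p=(\theta,\gamma)$, $p^*=(1,\lambda\mathbf 1_{\mathcal S})$, and
$$M_j=D_j(p)^{-1},\quad W_j=I-M_j,\quad\mathcal E=\langle\|W_j\|_F^2\rangle,\quad\rho=\sum_{i\notin\mathcal S}\min(\gamma_i,1).$$
For symmetric matrices $A=(A_j)$, let $\chi(A)=\langle g_j^TA_jg_j-\operatorname{tr}A_j\rangle$. We often omit $j$. Differentiating $\ell$ in all $n+1$ coordinates gives
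$$\nabla\ell\cdot v=\langle\operatorname{tr}D(v)(M-M^2)\rangle-\chi(MD(v)M). \tag{6}$$

We use five published facts, in which $C,c>0$ are absolute constants.

- **(T1)** [11] A $1$-Lipschitz function on a product of unit spheres of $\mathbb R^m$, with the Euclidean metric, deviates from its mean (or median) by more than $C\sqrt{x/m}$ with probability at most $2e^{-x}$.
- **(T2)** By the matrix Bernstein inequality [12], a sum of $r$ independent terms $\pm(\phi\phi^T-I/m)$ with fixed signs has norm at most $C\ln(nL)(1+\sqrt{r/m})$, except with probability $(nL)^{-10}$.
- **(T3)** [13] For fixed $A$, with probability at least $1-2e^{-x}$,
$$|\chi(A)|\le C\sqrt{\langle\|A_j\|_F^2\rangle x/L}+C\max_j\|A_j\|\,x/L .$$
- **(T4)** By Warren's theorem in the form of [14], $H\ge r$ real polynomials of degree at most $m$ in $r$ variables have at most $(8emH/r)^r$ sign patterns in $\{-,0,+\}^H$.
- **(T5)** [15] Suppose $Y$ has mean $0$, variance $1$, and cumulants $|\kappa_r|\le r!/\Delta^{r-2}$ for $r\ge3$, where $\Delta\ge C$. Then $\mathbb P(Y>x)=Q(x)\big(1+O((1+x^3)/\Delta)\big)$ for $0\le x\le c\Delta^{1/3}$.

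### C. Properties of the Sensing Matrices

**Lemma 2.** *We have $a\gtrsim1$, and $F(v,v)\gtrsim\|v\|_\diamond^2$ for $v$ supported on $\{0\}\cup\mathcal S$. Moreover, the following hold w.h.p.*

(a) *For all $j$ and $v$,*
$$\|D_j(v)\|\le\|\mathcal A_j(v)\|\lesssim|v_0|+\max_{i\ge1}|v_i|+\frac1m\sum_{i\ge1}|v_i|.$$
*In particular $\|G_j^{-1}\|\lesssim1$, and $\|M_j\|\lesssim1$ for all $\gamma\ge0$.*

(b) *For all $u,v$,*
$$|\langle\operatorname{tr}D_j(u)D_j(v)\rangle-F(u,v)|\lesssim\|u\|_\diamond\|v\|_\diamond/\sqrt{mL}.$$

(c) *Suppose $s\le3m\sqrt L$, and let $t_0=K^2L^{1/4}$. Call node $j$ bad for $v\in\mathcal V$ if $\|\mathcal A_j(v)\|>2t_0$. For every $v\in\mathcal V$,*
$$\sum_{j\text{ bad}}\|\mathcal A_j(v)\|\lesssim(s/m)^2L^{-1/4}.$$

*Proof:* Let $\Omega$ be the set of matrices with unit columns such that $\|\Phi_{\mathcal T}\|^2\le C\ln(nL)$ whenever $|\mathcal T|\le m$. Each such norm is $1$-Lipschitz and has bounded mean. By (T1) and a union bound, $\mathbb P(\Phi_j\notin\Omega)\le(nL)^{-10}$.

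The set $\{\|v\|_\infty\le1,\ \|v\|_1\le m\}$ is the convex hull of the $m$-sparse sign vectors. This proves (a) on $\Omega$. Since $\|\phi\phi^T-I/m\|_F^2\ge1/2$, it also gives $a\gtrsim1$.

For $v$ supported on $\{0\}\cup\mathcal S$, the bound $k\lesssim m$ gives
$$\mathbb E\|\mathcal A(v)\|_F^2=\Big(1-\frac1m\Big)\sum_{i\in\mathcal S}v_i^2+m\Big(v_0+\frac1m\sum_{i\in\mathcal S}v_i\Big)^2\gtrsim\|v\|_\diamond^2 .$$
The complement of $\Omega$ contributes at most $m(nL)^{-10}\|v\|_\diamond^2$ to this expectation. On $\Omega$ we have $\|D(v)\|_F\gtrsim\|\mathcal A(v)\|_F$. Hence $F(v,v)\gtrsim\|v\|_\diamond^2$.

For (b), we first reduce to indicator vectors. If $v_1\ge v_2\ge\dots\ge0$, write $v=\sum_r(v_r-v_{r+1})\mathbf 1_{\{1,\dots,r\}}$. For $r>m$, this indicator is $r/m$ times an average of indicators of $m$-sets. Thus $v$ is a combination of vectors $\mathbf 1_{\mathcal T}/\sqrt{|\mathcal T|}$ with $|\mathcal T|\le m$, of total weight at most
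$$\sum_rv_r(\sqrt r-\sqrt{r-1})+\|v\|_1/\sqrt m\le\sqrt{1+\ln n}\,\|v\|_\diamond .$$
By bilinearity, it suffices to treat $u,v$ that are either such indicators $\mathbf 1_{\mathcal T}$ or $e_0$. Let their sizes be $r\le r'$, counting $e_0$ as size $m$.

On $\Omega$, the matrices $G,\mathcal A(u),\mathcal A(v)$ have operator norm $\tilde O(1)$ and are $\tilde O(1)$-Lipschitz in the Frobenius norm. The matrix $\mathcal A(u)$ and its differences have rank at most $2r$. Therefore $\operatorname{tr}G\mathcal A(u)G\mathcal A(v)$ is $\tilde O(\sqrt r)$-Lipschitz on $\Omega$.

Extend this function from $\Omega$ with the same Lipschitz constant and values in $[0,m^2]$. The mean changes by at most $m^2(nL)^{-10}$. The node average is $\tilde O(\sqrt{r/L})$-Lipschitz, and there are $e^{\tilde O(r')}$ pairs. By (T1), all deviations are $\tilde O(\sqrt{rr'/(mL)})$, as required.

For (c), let $f=\big(\sum_j(\|\mathcal A_j(v)\|-t_0)_+^2\big)^{1/2}$. This is $\tilde O(\sqrt{s/m})$-Lipschitz on $\Omega^L$. By (T2), a Lipschitz extension of $f$ has median zero. By (T1) and a union bound over $\mathcal V$, $f\lesssim s/m$. The sum in (c) is at most $2f^2/t_0$. ∎

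We record two consequences. First, let $v^\circ=e_0-c\mathbf 1_{\mathcal S}$ attain the minimum defining $b$. Then $c=F(e_0,\mathbf 1_{\mathcal S})/F(\mathbf 1_{\mathcal S},\mathbf 1_{\mathcal S})\lesssim1$, because the numerator lies in $[0,k]$. (Take $c=0$ if $k=0$.) By exchangeability, $F(v^\circ,e_i)=0$ for $i\in\mathcal S$. Thus $F(v^\circ,e_0)=b\gtrsim m$, and $m\lesssim m_*\lesssim m$.

Second, (A2) gives $\mu\ge c_0m_*\tau$ and $\mu\ge c_0|\nu|$. Since $\mu=NP_1(\tau)$ and $m_*\ge1/2$, we obtain $\mu\to\infty$ and $\tau\le\sqrt{3\ln n}$. If $\theta>1$, then $|\nu|\le m_*\tau\lesssim m$. Altogether,
$$s\lesssim\mu\le N,\qquad|1-\theta|\lesssim\frac{s}{m\sqrt L},\qquad(\theta-1)_+\lesssim L^{-1/2},\qquad s\le3m\sqrt L. \tag{7}$$

### D. A Deviation Bound Uniform in $\gamma$

**Lemma 3.** *Condition on matrices satisfying Lemma 2. Let $\mathcal U$ be a fixed family of $e^{\tilde O(s)}$ sequences $V=(V_j)$ of symmetric matrices with $\|V_j\|\lesssim1$. Then w.h.p., for all $\gamma\ge0$ and $V\in\mathcal U$, both $A=M-M^2$ and $A=MVM-V$ satisfy*
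$$|\chi(A)|\lesssim\sqrt{u\,\mathcal E}+u,\qquad u=s/L+\rho/\sqrt L .$$

*Proof:* In both cases $\|A_j\|\lesssim1$ and $\|A_j\|_F\lesssim\|W_j\|_F$. W.h.p. $\|g_j\|^2\lesssim m$ for all $j$, so
$$|\chi(B)|\lesssim m\max_j\|B_j\|\quad\text{for every }B. \tag{8}$$

*Step 1: a bound in terms of the support size.* Fix a support of size $r$. Each entry of each $M_j$ is $\tilde O(1)$, and is a ratio of polynomials in $\gamma$ of degree at most $m$ with a positive denominator. Compare each entry with all multiples of $(nL)^{-10}$ in its range. By (T4), these comparisons divide the parameter set into $e^{\tilde O(r)}$ classes.

Choose one representative from each class. Apply (T3) to all representatives, all supports and all $V$. Within a class, the matrices $M_j$ differ by at most $m(nL)^{-10}$ in Frobenius norm, which is negligible by (8). Hence w.h.p., for every $r$ and every $\gamma$ with $r$ nonzero entries,
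$$|\chi(A)|\lesssim\sqrt{\mathcal E\,(s+r)/L}+(s+r)/L. \tag{9}$$

*Step 2: random rounding.* We use a form of Maurey's empirical method [16]. Put $\eta=L^{-1/2}$. Independently for each $i\notin\mathcal S$ with $\gamma_i<\eta$, replace $\gamma_i$ by $\eta$ with probability $\gamma_i/\eta$, and by zero otherwise. Primes denote the rounded quantities, and $\mathbb E'$ averages over the rounding. The new support size satisfies $\mathbb E'r'\le k+\rho/\eta$, so $\mathbb E'(s+r')/L\lesssim u$.

Let $H=D(p'-p)$, so that $\mathbb E'H=0$. The rounding variances are at most $\eta^2$ and sum to at most $\eta\rho$. Since $D(e_i)^2\preceq D(e_i)$, Lemma 2(a) gives
$$\|\mathbb E'H^2\|\lesssim\eta^2+\eta\rho/m\le u/m .$$
Put $X=M'-M$. The resolvent identity gives
$$X=-MHM+MHM'HM,\qquad X^2=MHM'^2HM.$$
Therefore $\|\mathbb E'X\|+\|\mathbb E'X^2\|\lesssim u/m$.

Now $M'VM'-MVM=XVM+MVX+XVX$, and $\pm XVX\preceq\|V\|X^2$. Using this for $V\in\mathcal U$ and for $V=I$ gives $\|\mathbb E'A'-A\|\lesssim u/m$ in both cases. By (8), $|\chi(A)-\mathbb E'\chi(A')|\lesssim u$. Also $\mathbb E'\mathcal E'\lesssim\mathcal E+u$. Averaging (9) over the rounding and applying the Cauchy–Schwarz inequality proves the lemma. ∎

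We now fix the family $\mathcal U$. Define
$$z=\frac{(1-\theta)m}{N}\sum_{i\notin\mathcal S}\tilde e_i\ \ \text{ if }\theta\le1,\qquad z=(\theta-1)e_0\ \ \text{ if }\theta>1 .$$
The point $p^*+z$ is nonnegative and has zeroth coordinate $\theta$, so it is feasible. By (T2) and (7), w.h.p. $\|D_j(z)\|\lesssim\sqrt{s/(mL)}$ for all $j$.

Let $\mathcal U$ contain $D(z)$, $D(v^\circ)$, and, for each $v\in\mathcal V$, the sequence $D_j(v)/t_0$ with its bad nodes set to zero.

### E. Localization of All Stationary Points

Put $\Lambda=2\lambda\max_j\|G_j^{-1}\|\lesssim1$, and define
$$\bar\gamma_i=\min(\gamma_i,\Lambda),\qquad\bar p=(\theta,\bar\gamma),\qquad\delta=\bar p-p^*,\qquad t=\theta-1+\frac1m\sum_{i\notin\mathcal S}\bar\gamma_i .$$
With $\delta_{\mathcal S}$ the restriction of $\delta$ to $\mathcal S$,
$$\delta=\sum_{i\notin\mathcal S}\bar\gamma_i\tilde e_i+te_0+\delta_{\mathcal S}. \tag{10}$$

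**Lemma 4.** *W.h.p., every stationary point satisfies*
$$\mathcal E+\sum_{i\ge1}\delta_i^2+\big\langle\|M-M^2-D(\delta)\|_{\rm tr}\big\rangle\lesssim\frac sL,\qquad\|\delta\|_\diamond\lesssim\frac s{\sqrt{mL}},\qquad\|D_j(\delta)\|\lesssim1 .$$

*Proof:* *Step 1: $\rho\lesssim m$.* The identity $\sum_i\gamma_i\partial_i\ell=0$ implies
$$m\le J(\gamma):=\langle\theta\operatorname{tr}C_j^{-1}+\mathbf y_j^TC_j^{-1}\mathbf y_j\rangle .$$
The function $J$ is convex and nonincreasing in each coordinate. Suppose $\rho\ge qm$ for an integer $1\le q\le L$. Then $\gamma$ dominates a convex combination of vectors $\mathbf 1_{\mathcal T}$ with $\mathcal T\subseteq\mathcal S^c$ and $|\mathcal T|=qm$. One of them has $J(\mathbf 1_{\mathcal T})\ge m$.

For any such $\mathcal T$, apply Lemma 2(b) to $\sum_{i\in\mathcal T}\tilde e_i$ to get
$$\langle\|\Phi_{\mathcal T}\Phi_{\mathcal T}^T-qI\|_F^2\rangle\lesssim qm+q^2\sqrt{m/L}.$$
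At $\gamma=\mathbf 1_{\mathcal T}$ we have $q\|C^{-1}\|_F\le\sqrt m+K\|\Phi_{\mathcal T}\Phi_{\mathcal T}^T-qI\|_F$. Thus $\langle\operatorname{tr}M\rangle\lesssim m(q^{-1/2}+L^{-1/4})$. By (T3) and a union bound over $\mathcal T$, $|\chi(M)|\lesssim m\sqrt{q/L}$. Since $\theta\le2$,
$$J(\mathbf 1_{\mathcal T})\le3\langle\operatorname{tr}M\rangle+\chi(M)\lesssim m\big(q^{-1/2}+L^{-1/4}+\sqrt{q/L}\big).$$
The hidden exponent does not depend on $q$. Taking $q$ to be a large fixed power of $K$, rounded up, and then $C_0$ large, gives $J(\mathbf 1_{\mathcal T})<m$. This contradiction proves $\rho\lesssim m$.

*Step 2: $\mathcal E\lesssim u$.* Since $p^*+z$ is feasible, (1) gives $\nabla\ell\cdot(p-p^*)\le\nabla\ell\cdot z$. As $D(p-p^*)=M^{-1}-I$, equation (6) turns this into
$$\mathcal E\le\chi(M-M^2)+\langle\operatorname{tr}D(z)(M-M^2)\rangle-\chi\big(MD(z)M-D(z)\big)-\chi(D(z)).$$
Lemma 3 bounds the first and third terms. Since $\|D_j(z)\|_F^2\lesssim s/L$, the second is $\tilde O(\sqrt{s\mathcal E/L})$, and the fourth is $\tilde O(s/L)$ by (T3). Hence
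$$\mathcal E\lesssim s/L+\rho/\sqrt L\lesssim m/\sqrt L. \tag{11}$$

*Step 3: truncation.* Let $\mathcal B=\{i:\gamma_i>\Lambda\}$. For $i\in\mathcal B$,
$$\operatorname{tr}D(e_i)W=\phi_i^TG\phi_i-\phi_i^TC^{-1}\phi_i\ge2/\Lambda-1/\gamma_i\ge1/\Lambda .$$
Sum this over a subset $\mathcal B'$ of size $\min(|\mathcal B|,m)$, and use $\|D(\mathbf 1_{\mathcal B'})\|_F\lesssim\sqrt{|\mathcal B'|}$. This gives $|\mathcal B'|\lesssim\mathcal E$. By (11), $|\mathcal B'|<m$, and so $|\mathcal B|\lesssim\mathcal E$.

Let $\bar W=I-D(\bar p)^{-1}$. Then $W-\bar W$ has rank at most $|\mathcal B|$ and norm $\tilde O(1)$, so $\langle\|\bar W\|_F^2\rangle\lesssim\mathcal E$. Step 1 and Lemma 2(a) give $\|D(\bar p)\|\lesssim1$, and hence $\|D(\delta)\|\lesssim1$. The identities
$$D(\delta)=D(\bar p)\bar W,\qquad M-M^2-D(\delta)=(W-\bar W)-W^2-D(\delta)\bar W$$
now give
$$\langle\|D(\delta)\|_F^2\rangle+\langle\|M-M^2-D(\delta)\|_{\rm tr}\rangle\lesssim\mathcal E. \tag{12}$$

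*Step 4: using nonnegativity.* By (10), orthogonality and Lemma 2,
$$\sum_{i\ge1}\delta_i^2+mt^2\lesssim F(\delta,\delta)\lesssim\mathcal E+\|\delta\|_\diamond^2/\sqrt{mL}. \tag{13}$$
Because $\bar\gamma\ge0$, its $\ell_1$ norm off $\mathcal S$ equals $m(t+1-\theta)$. Hence $\|\delta\|_\diamond^2\lesssim F(\delta,\delta)+m(1-\theta)^2$. Also $\rho\le\sqrt m\|\delta\|_\diamond$. Using (7) and (11), and absorbing the last term of (13), we obtain
$$\|\delta\|_\diamond^2\lesssim\frac{s^2}{mL}+\|\delta\|_\diamond\sqrt{\frac mL}.$$
Thus $\|\delta\|_\diamond\lesssim s/\sqrt{mL}$ and $\rho\lesssim s/\sqrt L$. Substituting in (11)–(13) and using $s\le3m\sqrt L$ completes the proof. ∎

### F. Proof of Theorem 1

Put $\omega=\sqrt{2/(aL)}$. For $i\notin\mathcal S$, define the scores
$$Z_i=\frac{\chi(D(\tilde e_i))}{a\omega},\qquad\text{and let}\qquad\Sigma_d(x)=\sum_{i\notin\mathcal S}(Z_i-x)_+^d .$$
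For $x\ge0$ and fixed $d$, $P_d(x)$ is within constant factors of $Q(x)/(1+x)^d$. Likewise, $-(\ln P_d)'(x)$ is within constant factors of $1+x$.

**Lemma 5.** *W.h.p., $\max_iZ_i\le K$. For $d\in\{0,1,2\}$ and any deterministic $x\ge0$ with $|x-\tau|\le1/\tau$, w.h.p. $\Sigma_d(x)=(1+o(1))NP_d(x)$.*

*Proof:* Condition on all $\Phi_{j,\mathcal S}$ and $g_j$. With $B_j=G_j^{1/2}(g_jg_j^T-I)G_j^{1/2}$,
$$Z_i=\frac1{\sqrt{2aL}}\sum_j\big(\phi_{ji}^TB_j\phi_{ji}-\operatorname{tr}B_j/m\big).$$
The summands are centered and independent over $(j,i)$, so the $Z_i$ are conditionally i.i.d.

For a unit vector $v$, the variable $m(v^T\phi)^2$ has bounded subexponential norm. Diagonalizing $B_j$ shows that the $j$th summand has subexponential norm at most $H_j=C(1+\|g_j\|^2/m)$, and w.h.p. all $H_j\lesssim1$. Its $r$th cumulant is at most $r!(CH_j)^r$ in absolute value, by Cauchy's estimate for the cumulant generating function.

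The conditional variances of the summands are i.i.d. over $j$, with mean $2a$ and bounded second moment. Their average is therefore $2a+O(L^{-1/4})$ w.h.p. Applying (T5) with $\Delta\gtrsim\sqrt L$ gives the conditional tail estimate
$$\mathbb P(Z_i>y)=(1+o(1))Q(y)\quad\text{uniformly for }0\le y\le K .$$
Since $nQ(K)\to0$, the first claim follows.

Replace $Z_i$ by $\min(Z_i,K)$ and integrate the tail estimate. The Gaussian tail beyond $K$ is negligible because $x=O(\sqrt{\ln n})$. The sum has conditional mean $(1+o(1))NP_d(x)$ and variance $O(NP_{2d}(x))$. Its relative variance is $O(1/(NQ(x)))=O(1/\mu)$, which tends to zero. Chebyshev's inequality finishes the proof. ∎

*Step 1: linearization.* Fix any stationary point, and put
$$R=\big(M-M^2-D(\delta)\big)-M(gg^T-I)M+(gg^T-I).$$
Then (6) reads
$$\nabla\ell\cdot v=\langle\operatorname{tr}D(v)D(\delta)\rangle-\chi(D(v))+\langle\operatorname{tr}D(v)R\rangle. \tag{14}$$
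By Lemmas 3 and 4, $|\langle\operatorname{tr}VR\rangle|\lesssim s/L$ for all $V\in\mathcal U$. Also $\|R_j\|_{\rm tr}\lesssim m$ for all $j$.

Take $v\in\mathcal V$. In the last term of (14), the nodes that are not bad contribute $\tilde O(t_0s/L)$. By Lemma 2(c), the bad nodes contribute $\tilde O\big((m/L)(s/m)^2L^{-1/4}\big)$. Both are $\tilde O(sL^{-3/4})$.

Since $\|v\|_\diamond\le3s/\sqrt m$, Lemma 2(b) replaces the first term of (14) by $F(v,\delta)$ with error $\tilde O(s^2/(m^{3/2}L))$. As $s/(m^{3/2}\sqrt L)\lesssim\varepsilon$,
$$\nabla\ell\cdot v=F(v,\delta)-\chi(D(v))+\tilde O(\varepsilon s/\sqrt L),\qquad v\in\mathcal V. \tag{15}$$

*Step 2: reduction to thresholding.* Put $h_i=\bar\gamma_i/\omega$ and $\hat\tau=\partial_0\ell/(ma\omega)$, where $\partial_0$ is the derivative in $\theta$. For $i\notin\mathcal S$, define $r_i$ by
$$\partial_i\ell=a\omega\,(h_i-Z_i+\hat\tau+r_i).$$
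By (10), $F(\tilde e_i,\delta)=a\bar\gamma_i$. Thus (15) says that
$$\sum_{i\in\mathcal T}|r_i|\lesssim\varepsilon s\quad\text{whenever }|\mathcal T|\le s .$$
Let $\mathcal X=\{i\notin\mathcal S:|r_i|>\sqrt\varepsilon\}$. This set cannot contain $s$ elements. Consequently,
$$|\mathcal X|\lesssim\sqrt\varepsilon\,s,\qquad\sum_{i\in\mathcal X}|r_i|\lesssim\varepsilon s, \tag{16}$$
and both quantities are $o(\mu)$ by (7). Since $h_i>0$ exactly when $\gamma_i>0$, stationarity gives
$$h_i=(Z_i-\hat\tau-r_i)_+. \tag{17}$$

*Step 3: an equation for the threshold.* Use $v=v^\circ$ in (14). By (10), $F(v^\circ,\delta)=bt$. Since $\|v^\circ\|_\diamond\lesssim\sqrt m$, both approximation errors are $\tilde O(s/L)$.

For $i\in\mathcal S$, the derivative $\partial_i\ell$ vanishes unless $\gamma_i=0$, in which case it lies in $[0,K]$. By Lemma 4 and $\lambda\ge1$, there are $\tilde O(s/L)$ such indices. Therefore
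$$\partial_0\ell=bt-\chi(D(v^\circ))+\tilde O(s/L).$$
Multiply by $m/(b\omega)$. The variable $\chi(D(v^\circ))$ does not depend on $\gamma$ and has mean zero and variance $2b/L$. After multiplication its variance is $m_*=O(\mu)$. Since $\mu\to\infty$, w.h.p.
$$\sum_{i\notin\mathcal S}h_i=m_*\hat\tau+\nu+o(\mu). \tag{18}$$

*Step 4: the count.* Fix $0<\xi<c_0^2/3$. For large $n$, $\sqrt\varepsilon<\xi/\tau$. Suppose $\hat\tau\ge\tau+2\xi/\tau$. By (16), (17) and Lemma 5,
$$\sum_ih_i\le\Sigma_1(\tau+\xi/\tau)+o(\mu)\le(1-c\xi+o(1))\mu$$
for a constant $c>0$. But (3) and (18) give $\sum_ih_i\ge(1-o(1))\mu$, a contradiction. The case $\hat\tau\le\tau-2\xi/\tau$ is excluded in the same way, with the inequalities reversed.

Hence $|\hat\tau-\tau|<2\xi/\tau$, and (17) gives
$$\Sigma_0(\tau+3\xi/\tau)-|\mathcal X|\le\mathrm{FP}(\gamma)\le\Sigma_0(\tau-3\xi/\tau)+|\mathcal X| .$$
Both bounds are $(1+O(\xi)+o(1))NQ(\tau)$. Since $\xi$ is arbitrary, (4) follows.

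*Step 5: the energy outside the support.* By stationarity,
$$\langle\hat{\mathbf x}_j(i)^2\rangle=\gamma_i^2\langle\phi_{ji}^TC_j^{-1}\phi_{ji}\rangle=\gamma_i^2\big(\langle\phi_{ji}^TG_j\phi_{ji}\rangle-\langle\operatorname{tr}D(e_i)W\rangle\big).$$
By Hoeffding's inequality, the first average is $\alpha+\tilde O(L^{-1/2})$ for all $i\notin\mathcal S$, and $\alpha\ge b/m\gtrsim1$.

For every $m$-sparse sign vector $v$,
$$|\langle\operatorname{tr}D(v)W\rangle|\lesssim\sqrt{m\mathcal E}\lesssim mL^{-1/4}.$$
So the second average exceeds $L^{-1/8}$ in absolute value only on a set $\mathcal X'$ of size $\tilde O(mL^{-1/8})$.

Discard $\mathcal X\cup\mathcal X'$, and use $\gamma_i\ge\omega h_i$ and (17). The left side of (5) is at least
$$(1-o(1))\,\alpha\omega^2\big[\Sigma_2(\tau+3\xi/\tau)-K^2|\mathcal X\cup\mathcal X'|\big].$$
Since $NP_2(\tau)\gtrsim s$, the subtracted term is negligible. Lemma 5 and $\xi\downarrow0$ give (5).

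None of the high-probability events used above depends on the chosen stationary point, so the conclusions hold for all of them at once. ∎

### G. Proof of Corollaries 1 and 2

As $\tau\to\infty$, we have $Q(\tau)\sim\tau P_1(\tau)$ and $P_2(\tau)\sim2P_1(\tau)/\tau$. By (3),
$$NQ(\tau)\sim\tau(m_*\tau+\nu),\qquad NP_2(\tau)\sim2(m_*+\nu/\tau). \tag{19}$$

In Corollary 1, $\nu=0$. Equations (2) and (3) give $\tau^2\sim2\ln(n/m)$, which proves the count. The right side of (5) is asymptotic to $4\alpha m^2/(bL)$, and this is at least $4m/L$ because $b\le\alpha m$.

The estimate $\mathbf x_j^{\rm or}$ is the conditional mean of $\mathbf x_j$ given all matrices and measurements. The excess MSE therefore equals $\mathbb E\langle\|\hat{\mathbf x}_j-\mathbf x_j^{\rm or}\|^2\rangle$. Since $\mathbf x_j^{\rm or}$ vanishes off $\mathcal S$, (5) bounds this from below.

In Corollary 2, $m_*\sim m$ and $b\sim m$, so $a\to1$.

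For part 1, put $\tau_0=\sqrt{2\ln(n/m)}$. Then $\nu=-(\beta+o(1))m\tau_0$. Comparing the two sides of (3) at $(1\pm\epsilon)\tau_0$ gives $\tau\sim\tau_0$.

For part 2, $\nu\sim(1-\theta)m\sqrt{L/2}$. Equation (3) gives $\tau\to\infty$ and $\tau=O(\sqrt{\ln n})$. Thus $m_*\tau=o(\nu)$, and $\tau^2\sim2\ln(n/(m\sqrt L))$.

In both parts (A2) holds for a suitable $c_0$, and (19) gives the stated count. ∎
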